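\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Fr}{\|\Sigma\|_F}

\title{A spectral comparison principle for empirical processes\\ of correlated Gaussian observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\eps$ be a centered Gaussian vector with unit variances and an arbitrary, possibly singular, correlation matrix $\Sigma$. We prove that, over any countable class of functions, the empirical process of the coordinates of $\eps$, with its linear part removed, is dominated in $L^p$, $1<p<\infty$, by that of an i.i.d.\ sample weighted by the eigenvalues of $\Sigma$. The constant depends only on $p$. The linear part vanishes for even functions. For bounded classes we obtain an analogue of Talagrand's upper deviation inequality, with the Frobenius norm of $\Sigma$ in the Gaussian term and its spectral norm in the exponential term. This yields a Dvoretzky--Kiefer--Wolfowitz inequality and the exact order of the expected Kolmogorov distance for every $\Sigma$. We also find the optimal dependence on the confidence level when estimating the $\ell_2$-norm of a sparse vector under correlated noise of unknown level, in the sparse regime and for an explicit range of confidence levels.
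\end{abstract}

\noindent\textbf{Keywords:} correlated noise, empirical process, concentration, effective sample size, sparsity.

\section{Introduction}

This paper concerns observations of the form
\begin{equation}\label{model}
Y=\theta+\sigma\eps,\qquad \eps\sim\cN(0,\Sigma),
\end{equation}
where $\theta\in\R^d$, $\sigma>0$, and $\Sigma$ is a correlation matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. We assume no stationarity, decay of correlations or invertibility. When $\Sigma=I$, estimators and tests are usually analyzed by bounding the sums $\sum_i f(\eps_i)$ uniformly over a class of functions $f$. Our aim is to make such bounds available for all $\Sigma$.

Wang, Yang and Tsybakov \cite{WYT} showed that the minimax rates of estimating $\|\theta\|_2$ for sparse $\theta$ are those of the independent case \cite{CCT,CCNT}, with $d$ replaced by $\Fr^2$. Their upper bounds rest on variance inequalities for a few particular statistics. Their lower bounds use \emph{block matrices}, by which we mean block diagonal matrices whose blocks have all entries equal to one, and they interpret the result as a loss of effective sample size. They also point out that exponential inequalities for uniform deviations are lacking in this model. Two questions arise. Are block matrices least favorable for every empirical process? And does the exponential theory survive, with $\Fr$ in place of $\sqrt d$?

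Earlier results give partial information. For a general $\Sigma$, the Hermite expansion describes the covariance of the empirical distribution function \cite{Efron,AS}, and functional limit theorems hold under additional conditions \cite{DR}. Hou \cite{Hou} bounds the Kolmogorov distance by smoothing the indicators, and Huo and Shimizu \cite{HS} apply chaining to a variance bound. For stationary sequences there is an extensive asymptotic theory \cite{DT,Arcones,CM,NN}. Concentration inequalities that involve the Frobenius norm are known for functions with bounded higher derivatives \cite{AW}, which excludes indicators and hard thresholds. The closest work on nonsmooth functions is that of Han and Zhang \cite{HZ}. They use the Brascamp--Lieb inequality of \cite{CDP} to get a Bernstein inequality with effective sample size $d/\lambda_1$, and then treat one class, the log-likelihoods of normal mixtures, by discretization. This approach gives the variance factor $d\lambda_1$, which can exceed $\Fr^2$ by a factor of order $\sqrt d$.

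We answer both questions affirmatively. Let $Z_1,Z_2,\dots$ be i.i.d.\ standard normal. The sums $\sum_i f(\eps_i)$ and $\sum_j\lambda_jf(Z_j)$ have the same law in two cases: when $f(z)=z^2-1$ and $\Sigma$ is arbitrary, and when $\Sigma$ is a block matrix and $f$ is arbitrary. Our main result is that an inequality persists in general. In particular, for every $\Sigma$, every countable class $\cF$ of centered even functions in $L^p$, and $1<p<\infty$,
\begin{equation}\label{intro}
\Big\|\sup_{f\in\cF}\Big|\sum_{i=1}^d f(\eps_i)\Big|\Big\|_{L^p}\le C_p\Big\|\sup_{f\in\cF}\Big|\sum_{j=1}^d\lambda_jf(Z_j)\Big|\Big\|_{L^p}.
\end{equation}
No smoothness or entropy condition is imposed, so any maximal inequality for independent summands can be applied to the right-hand side. Functions that are not even contribute one explicit linear term. For bounded classes we also prove a deviation inequality of Talagrand's form, which to our knowledge is new even for a single function.

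The proof draws coordinates one at a time, each at random among those that are still nearly independent of the past. The conditional law of a given coordinate can be far from standard normal, but its average over the random choice is close to it. Drawing at several scales produces weights that are majorized by a multiple of the spectrum. The selection is related to restricted invertibility \cite{BT} and randomly pivoted Cholesky factorization \cite{CETW}. The splitting into a martingale and a smooth compensator is a standard device for time series \cite{HH}.

Section~\ref{s:comp} states the comparison principle and Section~\ref{s:exp} the exponential inequalities. Section~\ref{s:sparse} returns to model \eqref{model} with sparse $\theta$. All proofs are in Section~\ref{s:proofs}.

\medskip\noindent\textbf{Notation.} We write $\gamma$, $\Phi$ and $\varphi$ for the standard normal law, distribution function and density, and $h_n$ for the Hermite polynomials, orthonormal in $L^2(\gamma)$. Vector norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{\rm op}$ is the spectral norm. For a random vector, $\|X\|_{L^p}=(\E\|X\|_\infty^p)^{1/p}$. For nonnegative sequences, padded with zeros, $w\prec w'$ means that for each $n$ the sum of the $n$ largest entries of $w$ is at most that of $w'$. We set $[d]=\{1,\dots,d\}$ and $\lambda=(\lambda_j)_j$. The symbols $c,C,\lesssim,\asymp$ involve absolute constants, and $C_p$ depends only on $p$. Their values may change between occurrences.

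\section{Comparison with a weighted independent sample}\label{s:comp}

We allow the coordinates to carry independent marks. Let $\xi_1,\dots,\xi_d$ be i.i.d.\ with an arbitrary law $\nu$ and independent of $\eps$, and put $U_i=(\eps_i,\xi_i)$. For example, $\xi_i=\theta_i$ gives model \eqref{model} with i.i.d.\ means. Let $V=(Z,\xi),V_1,V_2,\dots$ be i.i.d.\ with law $\gamma\otimes\nu$. For a countable class $\cF$ of measurable functions with $\E f(V)=0$, define $a_n(f)=\E[h_n(Z)f(V)]$ and
\[
S=\sup_{f\in\cF}\Big|\sum_{i=1}^d f(U_i)-a_1(f)\sum_{i=1}^d\eps_i\Big|,\qquad
S^*=\sup_{f\in\cF}\Big|\sum_{j=1}^d\lambda_jf(V_j)\Big|.
\]
The subtracted term is a multiple of a single normal variable with variance $\sum_{i,j}\Sigma_{ij}$. It vanishes if $f$ is even in its first argument.

\begin{theorem}\label{t:comp}
Let $1<p<\infty$. For every $d$, every correlation matrix $\Sigma$, and every countable class $\cF$ of centered functions in $L^p(\gamma\otimes\nu)$,
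\[
\|S\|_{L^p}\le C_p\|S^*\|_{L^p}.
\]
\end{theorem}

The next corollary shows that the matrices used in the lower bounds of \cite{WYT} are least favorable, up to a constant, for all even classes at once. It also gives an effective sample size that is valid for every class.

\begin{corollary}\label{c:block}
Under the assumptions of Theorem~\ref{t:comp}, the following hold.
\begin{enumerate}
\item[(i)] There is a $d\times d$ block matrix $\Sigma_0$, depending only on $\lambda$, with $\|\Sigma_0\|_F\le\Fr$ and $\|\Sigma_0\|_{\rm op}\le\lambda_1$, such that $\E_\Sigma S^p\le C_p\,\E_{\Sigma_0}S^p$ whenever the functions in $\cF$ do not depend on the mark and satisfy $a_1(f)=0$.
\item[(ii)] With $n=\lfloor d/\lambda_1\rfloor$,
\[
\Big\|\sup_{f\in\cF}\Big|\frac1d\sum_{i=1}^df(U_i)\Big|\Big\|_{L^p}\le C_p\Big\|\sup_{f\in\cF}\Big|\frac1n\sum_{j=1}^nf(V_j)\Big|\Big\|_{L^p}.
\]
\end{enumerate}
\end{corollary}

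Neither the restriction $p>1$ nor the dependence of the constant on $p$ can be removed.

\begin{proposition}\label{p:sharp}
Consider classes consisting of one bounded, centered, even function. Inequality \eqref{intro} holds for $p=1$ with no absolute constant, and for $p>1$ any admissible constant satisfies $C_p\ge cp$.
\end{proposition}

\begin{remark}
Theorem~\ref{t:comp} applies the same function to every coordinate; we do not treat sums $\sum_if_i(\eps_i)$. Also, the inequality cannot be reversed for each $\Sigma$. For $f=h_4$ we have $\E S^2=\sum_{i,j}\Sigma_{ij}^4$, whereas $\E(S^*)^2=\sum_{i,j}\Sigma_{ij}^2$.
\end{remark}

\section{Exponential inequalities for uniform deviations}\label{s:exp}

Suppose that $|f|\le b$ and $\E f^2(V)\le v^2$ for all $f\in\cF$. Talagrand's inequality \cite{Tal,KR} for independent summands gives
\begin{equation}\label{tal}
\|S^*\|_{L^p}\le C\big(\E S^*+v\Fr\sqrt p+b\lambda_1p\big),\qquad p\ge2.
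\end{equation}
By Proposition~\ref{p:sharp}, Theorem~\ref{t:comp} cannot transfer this bound to $S$ without loss. Nevertheless, $S$ satisfies it.

\begin{theorem}\label{t:tal}
Let $\cF$ be a countable class of centered functions with $|f|\le b$ and $\E f^2(V)\le v^2$. For every correlation matrix $\Sigma$ and every $x\ge1$,
\[
\PP\Big(S>C\big(\E S^*+v\Fr\sqrt x+b\lambda_1x\big)\Big)\le e^{-x}.
\]
\end{theorem}

For a single function, $\E S^*\le v\Fr$. After restoring the linear term we get Bernstein's inequality with variance factor $\Fr^2+\sum_{i,j}\Sigma_{ij}$. This factor is at most $2d\lambda_1$, and its second summand is absent for even functions.

We now apply Theorem~\ref{t:tal} to distribution functions. Let $\hat F$ and $\hat F_+$ be the empirical distribution functions of the $\eps_i$ and of the $|\eps_i|$. Put $F_+=2\Phi-1$ on $[0,\infty)$ and $\bar\eps=d^{-1}\sum_i\eps_i$. Let $K(t)=\#\{i:1-F_+(|\eps_i|)\le t\}$ count the two-sided $p$-values that do not exceed $t$.

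\begin{corollary}\label{c:dkw}
Let $\Sigma$ be any correlation matrix and let $x\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-x}$,
\[
\sup_{t}|\hat F(t)-\Phi(t)+\varphi(t)\bar\eps|+\sup_{t\ge0}|\hat F_+(t)-F_+(t)|\le C\,\frac{\Fr\sqrt x+\lambda_1x}{d}.
\]
\item[(ii)] The expected Kolmogorov distances satisfy
\[
\E\sup_{t\ge0}|\hat F_+(t)-F_+(t)|\asymp\frac{\Fr}{d},\qquad
\E\sup_t|\hat F(t)-\Phi(t)|\asymp\frac1d\Big(\Fr^2+\sum_{i,j}\Sigma_{ij}\Big)^{1/2}.
\]
\item[(iii)] Put $x_t=x+\log\log(e/t)$. With probability at least $1-e^{-x}$,
\[
|K(t)-dt|\le C\big(\Fr\sqrt{t\,x_t}+\lambda_1x_t\big)\quad\text{for all }t\in(0,1].
\]
\end{enumerate}
\end{corollary}

Part (i) is a Dvoretzky--Kiefer--Wolfowitz inequality with effective sample size $d^2/\Fr^2$. The term $\lambda_1x$ cannot be dropped, since the example in the proof of Proposition~\ref{p:sharp} has exponential tails. Part (ii) is two-sided for each individual matrix. Part (iii), applied to the null coordinates of \eqref{model}, bounds the number of false rejections at all thresholds simultaneously.

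\section{Estimation with high confidence in the sparse vector model}\label{s:sparse}

Consider model \eqref{model} with unknown $\sigma$, where $\theta$ has at most $s\ge1$ nonzero entries. Let $\hat M$ be the smallest $t$ such that $\#\{i:|Y_i|\le t\}\ge d/2$, and let $\hat\sigma=\hat M/\Phi^{-1}(3/4)$. This estimator uses no information about $s$ or the correlations.

\begin{corollary}\label{c:med}
Let $x\ge1$ and $\Delta=(s+\Fr\sqrt x+\lambda_1x)/d$. If $\Delta\le c$, then $|\hat\sigma/\sigma-1|\le C\Delta$ with probability at least $1-e^{-x}$.
\end{corollary}

Thus the plain sample median attains, with exponential tails, the rate $(s+\Fr)/d$ that \cite[Theorem 4]{WYT} obtains in expectation by a dyadic search.

We turn to $\|\theta\|_2$. Let $\Theta(s,\rho,\ell)$ be the set of pairs $(\theta,\Sigma)$ such that $\theta$ is $s$-sparse and $\Sigma$ is a correlation matrix with $\Fr\le\rho$ and $\lambda_1\le\ell$. Since $\Fr^2/d\le\lambda_1\le\Fr$, the relevant range is $\rho^2/d\le\ell\le\rho$. Set
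\[
\psi=s\log\Big(1+\frac{\rho^2x}{s^2}\Big)+(\ell\wedge s)x,\qquad \tau=4\sqrt{\psi/s},\qquad m(u)=\E(|Z|-u)_+^2,
\]
and define the estimator
\[
\hat N=\Big|\sum_{i=1}^d(|Y_i|-\hat\sigma\tau)_+^2-d\hat\sigma^2m(\tau)\Big|^{1/2}.
\]
It depends on $s,\rho,\ell,x$, but not on $\sigma$.

\begin{theorem}\label{t:norm}
There is an absolute constant $c_0>0$ such that the following holds. Assume that $\rho\ge2\sqrt d$, $\rho^2/d\le\ell\le\rho$, $x\ge3$, $s\le\rho\sqrt x$, and $\rho\sqrt x+\ell x\le c_0d$. Then, for every $\sigma>0$,
\begin{align}
\sup_{\Theta(s,\rho,\ell)}\PP\big((\hat N-\|\theta\|_2)^2>C\sigma^2\psi\big)&\le e^{-x},\label{up}\\
\inf_{\hat T}\sup_{\Theta(s,\rho,\ell)}\PP\big((\hat T-\|\theta\|_2)^2\ge c\sigma^2\psi\big)&>e^{-x}.\label{low}
\end{align}
The infimum includes estimators that know $\sigma$.
\end{theorem}

For bounded $x$, the rate $\psi$ is the sparse rate of \cite{WYT}, where the dependence on the confidence level is left unspecified. As $x$ grows, the Frobenius norm no longer determines the rate alone, and the spectral norm enters.

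\section{Proofs}\label{s:proofs}

\subsection{Preliminaries}

Write $\eps_i=\langle e_i,g\rangle$, where $g\sim\cN(0,I_d)$ and $e_1,\dots,e_d$ are the columns of $\Sigma^{1/2}$. These are unit vectors with $\sum_ie_ie_i^\top=\Sigma$. For $y\in\R^d$, let $\chi_n(y)=\|y\|_2^n\,h_n(\langle y,g\rangle/\|y\|_2)$, extended to $y=0$ by continuity. We use three classical facts; see \cite{Janson} for the first two and \cite{Pisier} for the third.
\begin{enumerate}
\item[(G1)] The variable $\chi_n(y)$ lies in the $n$th Wiener chaos, and $\E\chi_n(y)\chi_n(y')=\langle y,y'\rangle^n$. If $\|y\|_2<1$, the law $\cN(\langle y,g\rangle,1-\|y\|_2^2)$ has density $\sum_{n\ge0}\chi_n(y)h_n$ with respect to $\gamma$ (Mehler's formula).
\item[(G2)] If $\zeta$ lies in the $n$th chaos, then $\|\zeta\|_{L^r}\le r^{n/2}\|\zeta\|_{L^2}$ for $r\ge2$, and $\E\|\nabla\zeta\|_2^2=n\E\zeta^2$.
\item[(G3)] If $G=G(g)$ is integrable and locally Lipschitz, then $\|G-\E G\|_{L^p}\le C\sqrt p\,(\E\|\nabla G\|_2^p)^{1/p}$ for $p\ge2$.
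\end{enumerate}
By (G1), for $f\in L^2(\gamma)$,
\begin{equation}\label{var}
\operatorname{Var}\Big(\sum_if(\eps_i)\Big)=\sum_{n\ge1}a_n(f)^2\sum_{i,j}\Sigma_{ij}^n,
\end{equation}
and each inner sum is nonnegative. The next lemma is a standard second-order bound, cf.\ \cite{AW}.

\begin{lemma}\label{l:second}
Let $G_1,\dots,G_J$ be functions of $g$ with $L$-Lipschitz gradients. Put $G=\max_j|G_j|$ and $W=\max_j\|\nabla G_j\|_2$. Then $\|G\|_{L^p}\le\E G+C(\sqrt p\,\E W+pL)$ for $p\ge2$.
\end{lemma}
\begin{proof}
We have $\|\nabla G\|_2\le W$ almost everywhere, and $W$ is $L$-Lipschitz. Apply (G3) to $G$ and then to $W$.
\end{proof}

By monotone convergence, it suffices to prove Theorems~\ref{t:comp} and~\ref{t:tal} for finite $\cF$. We regard $\cF$ as one function $f$ with values in $\R^{|\cF|}$. Put $\bar f=\|f\|_\infty$ pointwise and $a_n=\E[h_n(Z)f(V)]\in\R^{|\cF|}$. Let $v_p$ be the largest $L^{p\wedge2}$-norm of a coordinate of $f$. With independent random signs $\omega_j$, define
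\[
N_p(w)=\Big\|\sum_jw_j\omega_jf(V_j)\Big\|_{L^p}.
\]

\begin{lemma}\label{l:ind}
Let $p\ge1$ and let $w,w'$ be nonnegative.
\begin{enumerate}
\item[(i)] $\frac12N_p(w)\le\|\sum_jw_jf(V_j)\|_{L^p}\le2N_p(w)$.
\item[(ii)] If $w\prec w'$, then $N_p(w)\le N_p(w')$.
\item[(iii)] $\|\max_jw_j\bar f(V_j)\|_{L^p}\le N_p(w)$ and $v_p\|w\|_2\le\sqrt2N_p(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is symmetrization. Part (ii) holds for every seminorm that is invariant under permutations and sign changes \cite{MOA}. The first bound in (iii) is Jensen's inequality in the signs. The second follows from Khinchine's inequality and the concavity of $t\mapsto t^{(p\wedge2)/2}$.
\end{proof}

\subsection{Random selection of coordinates}

Fix $q\ge2$ and put $\eta=(8q)^{-2}$. Let $\Lambda(n)=\sum_{j\le n\wedge d}\lambda_j$. This function is subadditive, and $\Lambda(n)/n$ is nonincreasing. If $P$ is an orthogonal projection of rank at most $n$, then
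\begin{equation}\label{kyfan}
\sum_i\|Pe_i\|_2^2=\operatorname{tr}(P\Sigma)\le\Lambda(n).
\end{equation}

Fix an ordering of $[d]$. Let $t_0=\lceil\lambda_1/\eta\rceil$ and $t_l=4^lt_0$. Let $B_0$ consist of the first $t_0\wedge d$ indices. After it take consecutive groups $B_1,\dots,B_L$ of sizes $t_1,\dots,t_L$, as many as fit; possibly $L=0$. For $1\le l\le L$, let $m_l$ be the largest integer with $\Lambda(m_l)\le\eta t_l/4$. It is finite because $\Lambda(d)=d$, and positive because $\eta t_l/4\ge\lambda_1$. Subadditivity gives
\begin{equation}\label{ml}
m_{l+1}\ge4m_l\quad(l<L),\qquad \Lambda(m_l)\ge\tfrac12\Lambda(m_l+1)>\eta t_l/8.
\end{equation}
Put $\Sigma_l=\sum_{i\in B_l}e_ie_i^\top$ and $T_n=\sum_{l=n}^L\Sigma_l$, with $T_{L+1}=0$.

We make $m_l$ draws at level $l$, for $l=1,\dots,L$ in turn, and number all draws consecutively by $k$. We maintain a growing subspace, which starts at $\cH_0=\{0\}$ and equals $\cH_l$ at the end of level $l$.
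\begin{itemize}
\item At the start of level $l$, enlarge the subspace from $\cH_{l-1}$ to $\cH_{l-1}+T_{l+1}\cH_{l-1}$.
\item At draw $k$ of level $l$, let $P_k$ be the orthogonal projection onto the current subspace. Choose $i_k$ uniformly from
\[
I_k=\{i\in B_l:\|P_ke_i\|_2^2\le\eta\},
\]
give it the weight $w_k=t_l/m_l$, and add $e_{i_k}$ to the subspace.
\end{itemize}
The draws are independent of $g$ and of the marks, and the weights are deterministic. No index is drawn twice, because $\|P_ke_i\|_2=1$ once $i$ has been drawn. Define
\[
y_{ki}=P_ke_i,\qquad \beta_{ki}=\frac{w_k}{|I_k|}\one\{i\in I_k\},\qquad Q=\sum_{k,i}\beta_{ki}\,y_{ki}y_{ki}^\top.
\]

\begin{lemma}\label{l:sel}
For every ordering and every outcome of the draws:
\begin{enumerate}
\item[(i)] $|I_k|\ge t_l/2$ for each draw $k$ of level $l$, so the procedure is well defined;
\item[(ii)] $w\prec(19/\eta)\lambda$;
\item[(iii)] $\|Q\|_F\le4\Fr$ and $\|Q\|_{\rm op}\le16\lambda_1$.
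\end{enumerate}
\end{lemma}
\begin{proof}
(i) During level $l$ the dimension of the subspace is at most $2\dim\cH_{l-1}+m_l$. By \eqref{ml} and induction, this is at most $2m_l$. Hence \eqref{kyfan} gives $\sum_i\|P_ke_i\|_2^2\le2\Lambda(m_l)\le\eta t_l/2$. So at most $t_l/2$ indices are excluded from $I_k$.

(ii) Take any $n$ weights. If $l^*$ is the last level with $m_{l^*}\le n$, the levels up to $l^*$ have total weight at most $\frac43t_{l^*}\le\frac{32}{3\eta}\Lambda(n)$, by \eqref{ml}. A weight from a level with $m_l>n$ is at most $\frac8\eta\Lambda(m_l)/m_l\le\frac8\eta\Lambda(n)/n$. The $n$ weights therefore sum to at most $19\Lambda(n)/\eta$.

(iii) Let $A_k=\sum_i\beta_{ki}e_ie_i^\top$ and $Q_k=P_kA_kP_k$, so that $Q=\sum_kQ_k$. By (i), $0\le A_k\le(2/m_l)\Sigma_l$ in the semidefinite order, and thus $\sum_kA_k\le2\Sigma$. The projections increase, so $\operatorname{tr}(Q_kQ_{k'})=\operatorname{tr}(Q_kA_{k'})$ for $k\le k'$. As in the dual Doob inequality (cf.\ \cite{PX}),
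\[
\|Q\|_F^2\le2\sum_{k\le k'}\operatorname{tr}(Q_kA_{k'})\le4\operatorname{tr}(Q\Sigma)\le4\|Q\|_F\Fr.
\]

For the spectral norm, take a unit vector $u$. Let $\Pi_l$ be the projection onto $\cH_l$ and $u_l=(\Pi_l-\Pi_{l-1})u$. For a draw $k$ of level $l$, the range of $P_k$ lies between $\cH_{l-1}$ and $\cH_l$, so $\|(\Pi_l-P_k)u\|_2\le\|u_l\|_2$. Consequently,
\[
u^\top Qu\le4\sum_{l}(\Pi_lu)^\top\Sigma_l(\Pi_lu)+4\lambda_1\sum_l\|u_l\|_2^2
\le4\sum_{n,n'}u_n^\top T_{n\vee n'}u_{n'}+4\lambda_1.
\]
If $n'\le n-2$, then $T_nu_{n'}\in T_n\cH_{n-2}\subseteq\cH_{n-1}$, which is orthogonal to $u_n$. This is the purpose of the enlargement step. Only the terms with $|n-n'|\le1$ remain. Since $\|T_n\|_{\rm op}\le\lambda_1$, they sum to at most $3\lambda_1$.
\end{proof}

Under a fixed ordering some coordinates may never be drawn. Randomizing the ordering repairs this.

\begin{lemma}\label{l:cover}
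There are a random ordering and numbers $c_i\in(0,1]$ such that, for all vectors $z_1,\dots,z_d$,
\[
\E'\Big[\sum_{i\in B_0}c_iz_i+\sum_kw_kc_{i_k}z_{i_k}\Big]=\frac15\sum_{i=1}^dz_i,
\]
where $\E'$ averages over the ordering and the draws.
\end{lemma}
\begin{proof}
For an ordering $o$, let $\kappa_i^o$ be the expectation of $\one\{i\in B_0\}+\sum_kw_k\one\{i_k=i\}$. Then $\kappa_i^o=1$ on $B_0$ and $\sum_{i\in B_l}\kappa_i^o=|B_l|$ for each $l$. The groups contained in an initial segment of length $t\ge t_0$ fill at least one fifth of it. Hence, for every $t\in[d]$, the first $t$ entries of $\kappa^o$ in the ordering $o$ sum to at least $t/5$.

Given a probability vector $\alpha$ on $[d]$, choose $o$ so that $\alpha$ is nonincreasing. Summation by parts gives $\sum_i\alpha_i\kappa_i^o\ge1/5$. By the minimax theorem for finite games, there is a random ordering with $\E'\kappa_i^o\ge1/5$ for all $i$. Take $c_i=1/(5\E'\kappa_i^o)$.
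\end{proof}

\subsection{Decomposition of the empirical process}

Keep the numbers $c_i$ and fix an ordering. Let $\cG_k$ be the $\sigma$-field generated by $i_1,\dots,i_{k-1}$, the marks of these indices, and $P_kg$. After the last draw take the full $\sigma$-field. This is a filtration, and $(i_k,U_{i_k})$ is $\cG_{k+1}$-measurable.

Put $\mu_{ki}=\langle y_{ki},g\rangle$. Given $\cG_k$ and $i_k=i$, the variable $\eps_i$ has law $\cN(\mu_{ki},1-\|y_{ki}\|_2^2)$, and its mark is independent with law $\nu$. By (G1), the conditional density of $U_{i_k}$ given $\cG_k$, with respect to $\gamma\otimes\nu$, is
\[
\pi_k(z)=1+\sum_{n\ge1}\Big(\frac1{|I_k|}\sum_{i\in I_k}\chi_n(y_{ki})\Big)h_n(z).
\]

\begin{lemma}\label{l:excess}
Conditionally on all the draws, $\sum_kw_k\|(\pi_k-1)^4\|_{L^q(\PP\otimes\gamma)}\le C_q\lambda_1$.
\end{lemma}
\begin{proof}
Consider a draw $k$ of level $l$. The Gram matrix $\Gamma$ of $(y_{ki})_{i\in I_k}$ has spectral norm at most $\lambda_1$ and diagonal entries at most $\eta$. By Schur's inequality, the matrix $(\Gamma_{ij}^n)$ has spectral norm at most $\eta^{n-1}\lambda_1$. The coefficient of $h_n$ in $\pi_k$ therefore has second moment at most $\eta^{n-1}\lambda_1/|I_k|\le2\eta^{n-1}\lambda_1/t_l$. Applying (G2) to this coefficient and to $h_n$, we get
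\[
\|\pi_k-1\|_{L^{4q}(\PP\otimes\gamma)}\le\sum_{n\ge1}(4q)^n\eta^{(n-1)/2}\sqrt{2\lambda_1/t_l}=8q\sqrt{2\lambda_1/t_l}.
\]
The weights of level $l$ add up to $t_l\ge4^l\lambda_1$. Thus the sum in the lemma is at most $C_q\sum_l\lambda_1^2/t_l\le C_q\lambda_1$.
\end{proof}

Let $X_k=w_kc_{i_k}f(U_{i_k})$, $J_k=\one\{\pi_k(\eps_{i_k})\le2\}$ and $\zeta_n=\sum_{k,i}\beta_{ki}c_i\chi_n(y_{ki})$. Define
\begin{align*}
R_0&=\sum_{i\in B_0}c_i\big(f(U_i)-a_1\eps_i\big),\\
R_1&=\sum_k\big(J_kX_k-\E[J_kX_k\mid\cG_k]\big),\\
R_2&=\sum_k\big((1-J_k)X_k-\E[(1-J_k)X_k\mid\cG_k]\big),\\
R_3&=\sum_k\E[X_k\mid\cG_k]-a_1\zeta_1=\sum_{n\ge2}a_n\zeta_n,\\
R_4&=-a_1\sum_kw_kc_{i_k}(\eps_{i_k}-\mu_{ki_k}).
\end{align*}
The series for $R_3$ comes from (G1) and $a_0=0$. Termwise integration is justified when $f\in L^{q/(q-1)}$, which will always be the case: by (G2), Mehler's series converges absolutely in $L^q(\PP\otimes\gamma)$ for $\|y\|_2^2\le\eta$. Adding the terms gives
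\[
\sum_kw_kc_{i_k}\big(f(U_{i_k})-a_1\eps_{i_k}\big)=R_1+R_2+R_3+R_4+a_1\Big(\zeta_1-\sum_kw_kc_{i_k}\mu_{ki_k}\Big).
\]
For fixed $g$, the last term has mean zero over the draws, because $i_k$ is uniform on $I_k$ given the earlier draws. Lemma~\ref{l:cover} and Jensen's inequality now give
\begin{equation}\label{dec}
\|S\|_{L^p}\le5\max_{\text{orderings}}\ \sum_{j=0}^4\|R_j\|_{L^p}.
\end{equation}

We record bounds that are common to both theorems. Since $t_0\le2\lambda_1/\eta$,
\begin{equation}\label{r0}
\|R_0\|_{L^p}\le(2\lambda_1/\eta)\big(\|\bar f(V)\|_{L^p}+\sqrt p\,\|a_1\|_\infty\big).
\end{equation}
The vectors $e_{i_k}-P_ke_{i_k}$ are orthogonal and have length at most one. So, given the draws, the sum in $R_4$ is normal with variance at most $\|w\|_2^2$. By Lemma~\ref{l:sel}(ii),
\begin{equation}\label{r4}
\|R_4\|_{L^p}\le(19/\eta)\sqrt p\,\|a_1\|_\infty\Fr.
\end{equation}
Given the draws, (G1) and Lemma~\ref{l:sel}(iii) yield, for $n\ge2$,
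\begin{equation}\label{zeta}
\E\zeta_n^2\le\eta^{n-2}\sum_{k,i,k',i'}\beta_{ki}\beta_{k'i'}\langle y_{ki},y_{k'i'}\rangle^2=\eta^{n-2}\|Q\|_F^2\le16\eta^{n-2}\Fr^2.
\end{equation}
The richness of the class is felt mainly in $R_1$, which we compare with an independent sum.

\begin{lemma}\label{l:r1}
For $p\ge1$, $\|R_1\|_{L^p}\le4N_p(w)\le(76/\eta)N_p(\lambda)$.
\end{lemma}
\begin{proof}
Let $\Psi\ge0$ be a convex function on $\R^{|\cF|}$, and put $\Psi_0(z)=\frac12(\Psi(z)+\Psi(-z))-\Psi(0)$. Then $\Psi_0$ is convex, even and nonnegative, and $\Psi_0(tz)\le t\Psi_0(z)$ for $t\in[0,1]$. Work conditionally on $\cG_k$. Let $X=J_kX_k$, and let $X'$ be an independent copy. By Jensen's inequality and symmetry,
\[
\E\Psi(X-\E X)-\Psi(0)\le\E\Psi_0(X-X')\le\E\Psi_0(2X).
\]
Since $c_{i_k}\le1$, and $\pi_k\le2$ wherever $J_k=1$,
\[
\E\Psi_0(2X)\le2\E\Psi_0(2w_kf(V))\le\E\Psi_0(4w_kf(V)).
\]
Hence $\E\Psi(X-\E X)\le\E\Psi(4w_k\omega_kf(V_k))$, and the law on the right does not depend on the past.

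Now apply this to translates of the convex functions $z\mapsto\E\|z+4\sum_{j>k}w_j\omega_jf(V_j)\|_\infty^p$, starting from the last $k$. This replaces the increments of $R_1$ one by one and gives the first inequality. The second follows from Lemmas~\ref{l:ind}(ii) and~\ref{l:sel}(ii).
\end{proof}

Finally, put $D_k=w_k(1-J_k)\bar f(U_{i_k})$, $D=\sum_kD_k$ and $r_k=\pi_k\one\{\pi_k>2\}$. Then
\begin{equation}\label{r2}
\|R_2\|_\infty\le D+A,\qquad A:=\sum_k\E[D_k\mid\cG_k]=\sum_kw_k\int\bar f\,r_k\,d(\gamma\otimes\nu).
\end{equation}

\subsection{Proofs for Section~\ref{s:comp}}

\begin{proof}[Proof of Theorem~\ref{t:comp}]
Take $q=\max\{p,p/(p-1)\}$ and write $N=N_p(\lambda)$. Lemma~\ref{l:ind} gives $N\le2\|S^*\|_{L^p}$ and
\[
\lambda_1\|\bar f(V)\|_{L^p}\le N,\qquad v_p\lambda_1\le v_p\Fr\le\sqrt2N.
\]
By H\"older's inequality and (G2), $\|a_n\|_\infty\le q^{n/2}v_p$. Thus \eqref{r0}, \eqref{r4} and Lemma~\ref{l:r1} bound the $L^p$-norms of $R_0$, $R_4$ and $R_1$ by $C_pN$. By \eqref{zeta} and (G2), applied conditionally on the draws,
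\[
\|R_3\|_{L^p}\le4v_p\Fr\sum_{n\ge2}q^n\eta^{(n-2)/2}\le C_pN.
\]

It remains to treat $R_2$. We have $r_k\le2(\pi_k-1)^4$. H\"older's inequality and Lemma~\ref{l:excess} give
\begin{equation}\label{A}
\|A\|_{L^p}\le\|\bar f(V)\|_{L^p}\sum_kw_k\|r_k\|_{L^q(\PP\otimes\gamma)}\le C_pN.
\end{equation}
Let $M=\max_kw_k\bar f(V_k)$ and $u=2\|M\|_{L^p}$. Then $u\le C_pN$ by Lemmas~\ref{l:ind} and~\ref{l:sel}(ii), and $\PP(M>u)\le1/2$. Considering the first $k$ with $w_k\bar f(V_k)>u$ and using independence, we find
\[
\sum_k\E\big[(w_k\bar f(V))^p\,\one\{w_k\bar f(V)>u\}\big]\le2\E M^p.
\]
Each $U_{i_k}$ has the same unconditional law as $V$. Splitting according to whether $D_k\le u$ gives
\begin{equation}\label{Dp}
\sum_k\E D_k^p\le u^{p-1}\E A+2\E M^p\le C_pN^p.
\end{equation}
We finish with the usual argument for Rosenthal's inequality. From
\[
D^p\le p\sum_kD_k\Big(\sum_{j\le k}D_j\Big)^{p-1}\le p2^{p-1}\sum_k\Big[D_k\Big(\sum_{j<k}D_j\Big)^{p-1}+D_k^p\Big]
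\]
we get $\E D^p\le p2^{p-1}(\E[AD^{p-1}]+\sum_k\E D_k^p)$. Young's inequality, \eqref{A} and \eqref{Dp} imply $\|D\|_{L^p}\le C_pN$. The theorem follows from \eqref{r2} and \eqref{dec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:block}]
(i) For each $\lambda_j>3$, take a block of size $n_j=\lceil\lambda_j/3\rceil\le\lambda_j-1$. Fill the remaining coordinates with blocks of size one. Then $\|\Sigma_0\|_{\rm op}\le\lambda_1$ and
\[
\|\Sigma_0\|_F^2=d+\sum_jn_j(n_j-1)\le d+\sum_j(\lambda_j-1)^2=\Fr^2.
\]
Every block satisfies $\lambda_j\le3n_j$, and the sizes add up to $d$. Hence $\lambda\prec3(n_j)_j$. Under $\Sigma_0$, the variable $S$ has the law of $\sup_f|\sum_jn_jf(Z_j)|$. Apply Theorem~\ref{t:comp} and Lemma~\ref{l:ind}(i),(ii).

(ii) Let $w'$ have $n$ entries equal to $d/n$. Then $\lambda\prec w'$, so $\|S\|_{L^p}\le C_pN_p(w')$. Since $\sum_{i,j}\Sigma_{ij}\le d\lambda_1\le\|w'\|_2^2$, the linear term has $L^p$-norm at most $C_pv_p\|w'\|_2$. Conclude by Lemma~\ref{l:ind}(i),(iii).
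\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let $\eps_i=\sqrt\kappa\,Z_0+\sqrt{1-\kappa}\,Z_i$ with independent standard normal $Z_0,Z_1,\dots$. Then $\lambda_1=1-\kappa+\kappa d$, and the other eigenvalues equal $1-\kappa$. Let $f$ be bounded, centered and even. As $d\to\infty$, in every $L^p$ with $p<\infty$,
\[
S/d\to\Big|\sum_{n\ge2}\kappa^{n/2}a_n(f)h_n(Z_0)\Big|,\qquad S^*/d\to\kappa|f(Z_1)|.
\]
Divide by $\kappa$ and let $\kappa\to0$. By Fatou's lemma, \eqref{intro} implies
\[
|a_2(f)|\,\|h_2(Z)\|_{L^p}\le C_p\|f(Z)\|_{L^p}.
\]
Take $f=\one\{|z|>t\}-\PP(|Z|>t)$, for which $a_2(f)=\sqrt2\,t\varphi(t)$. The choice $t=1$ gives $C_p\ge cp$. For $p=1$ we have $\|f(Z)\|_{L^1}\le4\varphi(t)/t$, and letting $t\to\infty$ rules out any constant.
\end{proof}

\subsection{Proofs for Section~\ref{s:exp}}

\begin{proof}[Proof of Theorem~\ref{t:tal}]
Take $q=2$, so that $\eta=1/256$ is an absolute constant. We show that, for $p\ge2$, each term of \eqref{dec} is bounded by the right-hand side of \eqref{tal}, with a larger $C$. Markov's inequality with $p=2x$ then proves the theorem. Since $\|a_n\|_\infty\le v$, the terms $R_0$, $R_4$ and $R_1$ are covered by \eqref{r0}, \eqref{r4}, Lemma~\ref{l:r1} and \eqref{tal}.

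\emph{The term $R_3$.} Condition on the draws. The coordinate of $R_3$ corresponding to a function $f\in\cF$ is
\[
G_f(g)=\sum_{k,i}\beta_{ki}c_i\big(\phi_{ki}(\langle y_{ki},g\rangle)-a_1(f)\langle y_{ki},g\rangle\big),\qquad
\phi_{ki}(\mu)=\E f\Big(\mu+\sqrt{1-\|y_{ki}\|_2^2}\,Z,\xi\Big).
\]
Differentiating the normal density gives $|\phi_{ki}''|\le b\,\E|Z^2-1|/(1-\eta)\le2b$ for $i\in I_k$. So the Hessian of $G_f$ lies between $-2bQ$ and $2bQ$. By Lemma~\ref{l:sel}(iii), $\nabla G_f$ is $32b\lambda_1$-Lipschitz. Since $G_f=\sum_{n\ge2}a_n(f)\zeta_n$, (G2) and \eqref{zeta} give
\[
\E\max_f|G_f|+\E\max_f\|\nabla G_f\|_2\le v\sum_{n\ge2}(1+\sqrt n)\|\zeta_n\|_{L^2}\lesssim v\Fr.
\]
Lemma~\ref{l:second} yields $\|R_3\|_{L^p}\lesssim v\Fr\sqrt p+b\lambda_1p$.

\emph{The term $R_2$.} Again condition on the draws, and consider
\[
\Xi(g)=\Big(\sum_kw_k\int(\sqrt{\pi_k}-6/5)_+^2\,d\gamma\Big)^{1/2}.
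\]
For $t\ge0$ we have $t\one\{t>2\}\le45(\sqrt t-6/5)_+^2$ and $(\sqrt t-6/5)_+^2\le6(t-1)^4$. Thus $A\le45b\,\Xi^2$, and Lemma~\ref{l:excess} gives $\E\Xi^2\lesssim\lambda_1$.

Let $\pi_k'$ be the density obtained when $g$ is replaced by $g'$. The squared Hellinger distance is jointly convex, and between $\cN(\mu,t)$ and $\cN(\mu',t)$ it is at most $(\mu-\mu')^2/(4t)$. Hence
\[
|\Xi(g)-\Xi(g')|^2\le\sum_kw_k\int\big(\sqrt{\pi_k}-\sqrt{\pi_k'}\big)^2d\gamma\le\sum_{k,i}\beta_{ki}\langle y_{ki},g-g'\rangle^2\le16\lambda_1\|g-g'\|_2^2.
\]
By (G3), $\|\Xi\|_{L^{2p}}^2\lesssim\lambda_1p$. Averaging over the draws gives $\|A\|_{L^p}\lesssim b\lambda_1p$.

Next, $0\le D_k\le b':=19b\lambda_1/\eta$. The inequality $e^t\le1+2t$ on $[0,1]$ gives
\[
\E[e^{D_k/b'}\mid\cG_k]\le\exp\big(2\E[D_k\mid\cG_k]/b'\big).
\]
Therefore $\E\exp((D-2A)/b')\le1$, and $\|(D-2A)_+\|_{L^p}\le pb'$. By \eqref{r2}, $\|R_2\|_{L^p}\lesssim b\lambda_1p$.
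\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dkw}]
By right continuity, all suprema may be taken over countable sets. Consider the centered indicators of a nested family of sets, all contained in a set $B$. Symmetrize $S^*$ and condition on the $Z_j$. The supremum is then a maximum of partial sums of independent symmetric terms, so L\'evy's inequality gives
\[
\E S^*\le4\,\E\Big(\sum_j\lambda_j^2\one\{Z_j\in B\}\Big)^{1/2}\le4\Fr\sqrt{\gamma(B)}.
\]
Theorem~\ref{t:tal} applies with $b=1$ and $v^2=\gamma(B)$.

(i) Take the sets $(-\infty,t]$, for which $a_1=-\varphi(t)$. This bounds the first supremum. The second is at most twice the first, because $\varphi$ is even.

(ii) Let $\Delta$ be either distance and $r$ its claimed order. Part (i) and $\lambda_1\le\Fr$ give $\|\Delta\|_{L^4}\lesssim r$. The function $\one\{|z|\le1\}$ has $a_2\ne0$, and $\one\{z\le1\}$ has $a_1a_2\ne0$. Hence \eqref{var} gives $\|\Delta\|_{L^2}\gtrsim r$. By H\"older's inequality, $\E\Delta\ge\|\Delta\|_{L^2}^3/\|\Delta\|_{L^4}^2\gtrsim r$.

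(iii) For $j\ge0$, take the sets $\{z:1-F_+(|z|)\le t\}$ with $t\le2^{-j}$. They are symmetric, so $a_1=0$. Apply Theorem~\ref{t:tal} with $x+2\log(j+2)$ in place of $x$, and use the result for $2^{-j-1}<t\le2^{-j}$, where $x+2\log(j+2)\lesssim x_t$. The union bound concludes, as $\sum_{j\ge0}(j+2)^{-2}<1$.
\end{proof}

\subsection{Proofs for Section~\ref{s:sparse}}

By scaling we may take $\sigma=1$.

\begin{proof}[Proof of Corollary~\ref{c:med}]
The empirical distribution function of the $|Y_i|$ differs from $\hat F_+$ by at most $s/d$. On the event of Corollary~\ref{c:dkw}(i), it follows that $|F_+(\hat M)-1/2|\le C\Delta\le1/4$. The inverse of $F_+$ is Lipschitz on $[1/4,3/4]$, and $F_+^{-1}(1/2)=\Phi^{-1}(3/4)$.
\end{proof}

\begin{proof}[Proof of \eqref{up}]
Put $y=\rho^2x/s^2\ge1$ and $\epsilon=e^{-\tau^2/16}=(1+y)^{-1}e^{-(\ell\wedge s)x/s}$. Then
\begin{equation}\label{eps}
s\lesssim\psi,\qquad \rho\sqrt x\,\epsilon\le s,\qquad \ell x\epsilon\lesssim\psi.
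\end{equation}
The last bound is clear if $\ell\le s$. If $\ell>s$, it follows from $\ell\epsilon\le\rho\epsilon\le se^{-x}$.

Let $\mathcal S$ be the support of $\theta$ and $G(u)=\sum_{i\notin\mathcal S}(|\eps_i|-u)_+^2$. By the triangle inequality,
\begin{equation}\label{split}
|\hat N-\|\theta\|_2|\le\|\eps_{\mathcal S}\|_2+\hat\sigma\tau\sqrt s+|G(\hat\sigma\tau)-d\hat\sigma^2m(\tau)|^{1/2}.
\end{equation}
We use four events, each of probability at least $1-e^{-2x}$.

The covariance matrix of $\eps_{\mathcal S}$ has spectral norm at most $\ell\wedge s$. Gaussian concentration gives the first event, $\|\eps_{\mathcal S}\|_2\le\sqrt s+2\sqrt{(\ell\wedge s)x}$. Corollary~\ref{c:med} gives the second, $|\hat\sigma-1|\le\delta:=C(\rho\sqrt x+\ell x)/d$. Here $\delta\le1/2$ if $c_0$ is small enough.

The other two events are $|G(u)-\E G(u)|\le C\psi$ for $u=(1\pm\delta)\tau$. To bound their probabilities, let $h(z)=(|z|-u)_+^2$. The $L^2(\gamma)$-norms of $h$ and $h'$ are at most $Ce^{-u^2/4}\le C\epsilon$. Since $h$ is even, \eqref{var} shows that $G(u)$ has standard deviation at most $C\rho\epsilon$. If $\ell>s$, this is at most $Cse^{-x}$, and Chebyshev's inequality suffices. If $\ell\le s$, note that the gradient of $G(u)$ in $g$ is $2\ell$-Lipschitz. As $h'$ is odd, (G1) gives
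\[
\E\|\nabla G(u)\|_2^2=\sum_{i,j\notin\mathcal S}\Sigma_{ij}\,\E[h'(\eps_i)h'(\eps_j)]\lesssim\rho^2\epsilon^2.
\]
Lemma~\ref{l:second} with $p=2x$, Markov's inequality and \eqref{eps} then give the claim.

On the intersection of the four events, $G(\hat\sigma\tau)$ lies between the two values $G((1\pm\delta)\tau)$, because $G$ is monotone. We have $m(u)+|m'(u)|\lesssim e^{-u^2/2}$. So, for $u=(1\pm\delta)\tau$,
\[
|\E G(u)-d\hat\sigma^2m(\tau)|\lesssim s+d\delta(1+\tau)e^{-\tau^2/8}\lesssim s+d\delta\epsilon\lesssim\psi.
\]
Thus every term of \eqref{split} is at most $C\sqrt\psi$. Finally, $4e^{-2x}\le e^{-x}$.
\end{proof}

\begin{proof}[Proof of \eqref{low}]
We use the block reduction of \cite{WYT} and keep track of $x$. Suppose that, for some admissible $\Sigma$, a prior on $s$-sparse vectors of norm $R$ gives a mixture whose chi-square divergence from $\cN(0,\Sigma)$ satisfies $1+\chi^2\le e^{x/2}$. Then the two error probabilities of any test add up to at least $1/(2(1+\chi^2))\ge e^{-x/2}/2>2e^{-x}$; see \cite[Lemmas 2.6 and 2.7]{Tsy}. Hence \eqref{low} holds with $R^2/4$ in place of $c\psi$. It remains to find such a prior with $R^2\gtrsim\psi$.

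Let
\[
r=\Big\lceil\frac{\ell\wedge s}4\Big\rceil,\qquad n=\Big\lfloor\frac dr\wedge\frac{\rho^2}{2r^2}\Big\rfloor,\qquad k=\Big\lfloor\frac sr\Big\rfloor.
\]
We have $r\le\ell\wedge s\wedge(\rho/2)$, so $n,k\ge1$. Take the block matrix with $n$ blocks of size $r$ and all other blocks of size one. It is admissible, because $nr^2+d\le\rho^2$. For $\theta$ constant on each of these $n$ blocks and zero elsewhere, the model reduces to $n$ independent normal observations.

First give one block the value $\sqrt{x/2}$. Then $1+\chi^2=e^{x/2}$ and $R^2=rx/2\ge(\ell\wedge s)x/8$. If $k>n$, then $s>\rho^2/(2r)$. In that case $s\log(1+y)\le\rho^2x/s\le2rx$, and we are done.

If $k\le n$, give $k$ uniformly chosen blocks the value $\mu$, where $\mu^2=\log(1+nx/(2k^2))$. The overlap $H$ of two independent choices is hypergeometric, so
\[
1+\chi^2=\E e^{\mu^2H}\le\exp\big(k^2(e^{\mu^2}-1)/n\big)=e^{x/2}.
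\]
Using $d\ell\ge\rho^2$ and $d\ge\rho$, we get
\[
\frac{nx}{2k^2}\ge\frac{x\,(dr\wedge\rho^2/2)}{4s^2}\ge\frac1{16}\Big(y\wedge\frac{xd}s\Big)\ge\frac{\sqrt y}{16}.
\]
Therefore $R^2=rk\mu^2\ge s\log(1+y)/64$. One of the two priors has $R^2\gtrsim\psi$.
\end{proof}

\end{document}
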